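# Spatial Functional Principal Component Analysis with Designed Measurement Points: Dimension-Free Rates without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent copies of a random field with uniformly sub-Gaussian values is measured at no more than $m\ge 2$ points, with independent sub-Gaussian errors. We construct a randomized design, drawn in advance, under which the covariance eigenvalues can be estimated without smoothness or eigengap assumptions, at rates that do not depend on the dimension of the domain. Two measurements per subject give the rate $n^{-1/2}$ for all eigenvalues above a fixed level. They give the same rate for inner products and prescribed point values of isolated eigenprojections. For the maximal error over the whole spectrum, the minimax rate over all designs chosen in advance is $n^{-1/2}+(nm^2)^{-1/3}$, up to a logarithmic factor in the second term. As an application, $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ randomly chosen entries suffice to estimate all eigenvalues of a positive semidefinite $p\times p$ matrix with entries in $[-1,1]$ to within $\varepsilon p$. This settles the positive semidefinite case of a question of Bhattacharjee, Dexter, Drineas, Musco and Ray.

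## 1 Introduction

Measurements that form a surface or a volume arise in imaging, in the environmental sciences and in laboratory diagnostics, where a signal is read at many spots of a chip. Such data are modelled as independent copies $X_1,\dots,X_n$ of a random function on a domain $T$. Functional principal component analysis (FPCA) describes them through the eigenvalues and eigenfunctions of the covariance operator. Since each subject is seen with error and at only $m$ points, the usual first step is smoothing.

For curves, Yao et al. [2005] smooth the covariance function and decompose the result. Hall et al. [2006] show that sparse measurements then give the eigenvalues of a smooth process at the rate $n^{-1/2}$. Zhou et al. [2025] and Yan and Yao [2026] treat components of growing index. On a fixed grid, Holzmann and Wilk [2026], sharpening a bound of Bourarach et al. [2026], find the minimax eigenvalue rate $n^{-1/2}+m^{-\beta}$ for covariances of smoothness $\beta$. Chang and Hu [2026] obtain an eigenvalue rate of the form $n^{-1/2}+(nm)^{-4\beta/(4\beta+1)}$ by estimating a quadratic functional. All of these results rest on smoothness.

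Winzenborg [2011] extends the smoothing approach to surfaces on a fine grid and proves the rate $n^{-1/2}h^{-4}$ for bandwidth $h$ (see also Chen and Jiang [2017]). That thesis points to two difficulties. The covariance function has twice as many arguments as the field, which raises the question of a curse of dimensionality. Moreover, multiple eigenvalues occur naturally in space, already for the spatial Wiener process.

The topic of this paper is whether these difficulties belong to the problem or to the placement of the measurements. For grids and for independent uniform points the curse is real (Proposition 5). We show that for eigenvalues, and for individual inner products and point values of eigenprojections, it disappears when the points of different subjects overlap in a suitable random pattern. Assuming sub-Gaussian values and independent sub-Gaussian errors, we prove the following.

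- Estimating all eigenvalues above a level $\lambda$ with relative error $\delta$, whatever their multiplicities, takes
$$\frac1{\delta^2\lambda}\Big(1+\frac1{m\lambda}\Big)^2$$
subjects, up to constants and a factor $\log^4(1/\lambda)$. The lower bound holds for small $\lambda$ and $\delta$ and covers every design chosen in advance.
- If $m$ may vary between subjects, $O(\varepsilon^{-2}\log^6(1/\varepsilon))$ measurements in total give the whole spectrum to within $\varepsilon$. Up to logarithms, this is the cost of estimating a single variance.
- For an eigenspace separated from the rest of the spectrum, inner products and prescribed point values of its projection are estimable at the rate $n^{-1/2}$ with $m=2$.

Earlier work on design for functional data, such as Ji and Müller [2017], chooses points for prediction once the covariance is available. Closer to our problem is the estimation of a spectrum from few matrix entries. Koltchinskii and Giné [2000], Bhattacharjee et al. [2024] and Swartworth and Woodruff [2025] use a random principal submatrix, and Section 3 compares our result with this line of work. Kong and Valiant [2017], Khetan and Oh [2019] and Chun et al. [2024] estimate spectral moments by products along cycles. Bordenave et al. [2023] recover large eigenvalues from very sparse samples.

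Our construction uses several known ideas: approximation through a few random points (Bach [2013], Musco and Musco [2017]), covariance estimation from random coordinates (Lounici [2014]), Monte Carlo summation of a Neumann series (Forsythe and Leibler [1950]) with geometrically decreasing effort (compare Rhee and Glynn [2015]), and the inertia formula of Haynsworth [1968]. The main new step is to treat noisy regression coefficients as part of an enlarged domain, so that their errors cause no bias.

Section 2 presents the model, the estimator and the results. Section 3 applies them to kernel matrices. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Functional Principal Component Analysis with Designed Measurements

### 2.1 Theory

Let $(T,\nu)$ be a standard Borel probability space, for example $[0,1]^d$ with Lebesgue measure or a finite grid with the uniform distribution. Let $X$ be a jointly measurable process on $T$ with unknown mean $\mu$ and covariance function $G$. We also write $G$ for the covariance operator on $L^2(\nu)$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots\ge0$, counted with multiplicity and padded with zeros. For $\lambda_j>0$, the orthonormal eigenfunctions are defined at every point by $\rho_j(t)=\lambda_j^{-1}\langle G(t,\cdot),\rho_j\rangle$.

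**Definition 1.** An *$(n,m)$-design* is a possibly random array of points $t_{il}\in T$, with $i\le n$ and $l\le m_i\le m$. It is drawn before any measurement is taken and without knowledge of the law of $X$.

We observe $Y_{il}=X_i(t_{il})+\epsilon_{il}$ and assume throughout:

**(a)** The $X_i$ are independent copies of $X$, independent of the design. Given the design and the $X_i$, the errors are independent and centred, with a law that depends only on the measurement point. This also applies when a point is measured twice on one subject.

**(b)** At every point and for every $k\in\mathbb N$, $\mathbb E(X(t)-\mu(t))^{2k}\le k^k$ and $\mathbb E\epsilon^{2k}\le k^k$.

Condition (b) is sub-Gaussianity with the scale set to one. It holds for Gaussian variables of variance at most one and implies $\sum_j\lambda_j\le1$. No continuity is assumed.

Regard $x_t=X(t)-\mu(t)$ as a vector of norm at most one in the Hilbert space $\mathcal H$ of square integrable random variables. With $\Phi f=\int f(t)x_t\,d\nu(t)$ we have $G=\Phi^*\Phi$. Hence
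$$\Sigma=\Phi\Phi^*=\int x_t\otimes x_t\,d\nu(t)$$
has the same nonzero eigenvalues as $G$.

### 2.2 Estimation

Fix a level $\lambda\in(0,1/2]$ and integers $m\ge2$ and $N\ge1$. With a large absolute constant $C_0$, put
$$\tau=\frac\lambda{60},\qquad \ell=\Big\lceil\log\frac1\tau\Big\rceil,\qquad s=\Big\lceil\frac{360\,\ell}\tau\Big\rceil,\qquad \kappa=1+\frac1{m\tau},\qquad n_0=\lceil C_0s\kappa^2\ell^2\rceil .$$
For lists of points $U=(u_a)$ and $U'=(u'_b)$, let $\Gamma_{UU'}=(G(u_a,u'_b)/s)_{a,b}$.

#### 2.2.1 Estimation of covariance blocks

Let $U$ and $U'$ have length $2s$, and put $h=\min(\lfloor m/2\rfloor,2s)$. Draw independent uniform subsets $S,S'\subset\{1,\dots,2s\}$ of size $h$. Measure two new subjects, each at the points $u_a$, $a\in S$, and $u'_b$, $b\in S'$. Let $\bar Y_a$ and $\bar Y'_b$ be the differences between the two subjects, divided by $\sqrt2$. This removes the mean. With the unit vectors $e_a$, set
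$$\hat x=\frac{2\sqrt s}h\sum_{a\in S}\bar Y_ae_a,\qquad \hat x'=\frac{2\sqrt s}h\sum_{b\in S'}\bar Y'_be_b .$$
A *block experiment* repeats this independently $n_0$ times and returns the average $\hat\Gamma_{UU'}$ of the matrices $\hat x\hat x'^T$. By (a), it is unbiased for $\Gamma_{UU'}$. Every block experiment uses new subjects.

#### 2.2.2 Anchors and nodes

Draw once a list $A$ of $s$ independent points from $\nu$, the *anchors*.

A *node* $\theta=(B,\Psi)$ is produced as follows. Draw a new list $B$ of $s$ independent points from $\nu$ and put $U=(A,B)$. Run a block experiment for $(U,U)$ and call the symmetrized result $\tilde\Gamma$. Let
$$\Psi=(\tilde\Gamma_{AA}+\tau I)^{-1}\tilde\Gamma_{AB}$$
if this matrix exists and has operator norm at most $3$, and let $\Psi=0$ otherwise. Thus $\Psi$ is a rough ridge regression of the values at $B$ on those at $A$. Given $A$, different nodes are independent and identically distributed.

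Put $L_\theta=\binom{-\Psi}{I}$ and $L_0=\binom I0$. For nodes $\theta,\theta'$ with lists $U,U'$, define
$$R(\theta,\theta')=L_\theta^T\Gamma_{UU'}L_{\theta'}\in\mathbb R^{s\times s},\qquad F(\theta)=\big[\,L_\theta^T\Gamma_{UU}L_0,\ \Psi^T\big]\in\mathbb R^{s\times 2s}.$$
The matrix $R$ is the scaled covariance between the regression residuals at two nodes. Replacing $\Gamma$ by the result of a new block experiment gives estimators $\hat R$ and $\hat F$ that are unbiased given the nodes.

#### 2.2.3 Estimation of eigenvalues

A *chain of length $k\ge0$* consists of new nodes $\theta_0,\dots,\theta_k$ and the product
$$\hat F(\theta_0)^T\hat R(\theta_0,\theta_1)\cdots\hat R(\theta_{k-1},\theta_k)\hat F(\theta_k),\tag{2.1}$$
in which each of the $k+2$ factors has its own block experiment. Let $\hat M_k$ be the symmetrized average of $\lfloor N2^{-k}\rfloor$ such products, with $\hat M_k=0$ if $2^k>N$. Let $\bar\Gamma$ be the symmetrized average of $N$ copies of $L_0^T\hat\Gamma_{UU}L_0$ with $U=(A,A)$. Define the $2s\times2s$ matrix
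$$\hat M(z)=\begin{pmatrix}\bar\Gamma&-I\\-I&0\end{pmatrix}+\sum_{k\ge0}z^{-k-1}\hat M_k .$$
Writing $\operatorname{ind}$ for the number of positive eigenvalues, the estimator is
$$\hat\lambda_j=\sup\big(\{\lambda\}\cup\{z\ge\lambda:\ \operatorname{ind}\hat M(z)\ge s+j\}\big).\tag{2.2}$$

The procedure uses at most $N+N\sum_k2^{-k}(2k+3)=11N$ block experiments, hence at most $22Nn_0$ subjects. No measurement point depends on a measured value, so this is a design in the sense of Definition 1.

### 2.3 Overview of consistency results

The letters $C$ and $c$ denote positive absolute constants, and subscripts indicate dependence on parameters. In particular, no constant in the upper bounds depends on $T$.

**Theorem 1 (Eigenvalue estimation).** *Let $\lambda,\delta,\alpha\in(0,1/2]$, $m\ge2$ and*
$$n\ge C\,\frac{\log^4(1/\lambda)\,\log(1/\alpha)}{\delta^2\lambda}\Big(1+\frac1{m\lambda}\Big)^2 .$$
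*There are an $(n,m)$-design and estimators such that under (a) and (b), with probability at least $1-\alpha$,*
$$|\hat\lambda_j-\max(\lambda_j,\lambda)|\le\delta\max(\lambda_j,\lambda)\quad\text{for all }j.$$

For fixed $\lambda$ and $\alpha$ this is the rate $n^{-1/2}$, with no logarithmic loss, already for $m=2$.

**Theorem 2 (Lower bound).** *Let $T=[0,1]^d$. There is an absolute constant $c_0>0$ with the following property. If $\lambda,\delta\in(0,c_0]$ and*
$$n\le\frac{c_0}{\delta^2\lambda}\Big(1+\frac1{m\lambda}\Big)^2,$$
*then for every $(n,m)$-design and every estimator there is a centred Gaussian process with continuous paths, satisfying (b) and observed without errors, such that $\lambda\le\lambda_1\le3\lambda$ and $\mathbb P(|\hat\lambda_1-\lambda_1|>\delta\lambda_1)\ge1/3$.*

**Theorem 3 (The whole spectrum).** *Let $\varepsilon\in(0,1/2]$. Consider the requirement that $\sup_j|\hat\lambda_j-\lambda_j|\le\varepsilon$ with probability at least $0.9$ whenever (a) and (b) hold.*

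1. *For every $m\ge2$, it can be met by an $(n,m)$-design with $n\le C\big(\varepsilon^{-2}+m^{-2}\varepsilon^{-3}\log^5(1/\varepsilon)\big)$.*
2. *If $T=[0,1]^d$ and $\varepsilon\le c$, every $(n,m)$-design that meets it has $n\ge c\big(\varepsilon^{-2}+m^{-2}\varepsilon^{-3}\big)$.*
3. *Without a restriction on $m$, it can be met with at most $C\varepsilon^{-2}\log^6(1/\varepsilon)$ measurements in total.*

The minimax error is therefore $n^{-1/2}+(nm^2)^{-1/3}$, up to a factor $\log^{5/3}n$ in the second term. Up to logarithms, the transition from sparse to dense sampling lies at $m=n^{1/4}$ in every dimension.

We turn to the components themselves. Call $J=\{j_1,\dots,j_2\}$ *$\gamma$-isolated* if $\lambda_{j_1-1}-\lambda_{j_1}\ge\gamma$ and $\lambda_{j_2}-\lambda_{j_2+1}\ge\gamma$, where $\lambda_0=\infty$. Ties within $J$ are allowed. Let $P$ be the projection with kernel $P(t,t')=\sum_{j\in J}\rho_j(t)\rho_j(t')$.

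**Theorem 4 (Eigenspace estimation).** *Let $\gamma\in(0,1]$, $J$, $n\ge1$, $m\ge2$ and a set of $Q\ge1$ points of $T$ be given. There are an $(n,m)$-design and estimators with the following property. If (a) and (b) hold and $J$ is $\gamma$-isolated, there is an event $\mathcal E$ of probability at least $0.98$ such that*
$$\mathbb E\,1_{\mathcal E}\big|\hat P[f,g]-\langle f,Pg\rangle\big|^2\le\frac{C_\gamma}n,\qquad \mathbb E\,1_{\mathcal E}\big|\hat P(t,t')-P(t,t')\big|^2\le C_\gamma\Big(\frac1n+\frac Q{nm}\Big)$$
*for all $f,g$ in the unit ball of $L^2(\nu)$ and all $t,t'$ among the $Q$ points. The design does not depend on $f$ and $g$.*

*Remark.* Smoothness is needed only to interpolate. Suppose that $T=[0,1]^d$ and that the $\rho_j$ with $j\in J$ have bounded Hölder norm of order $\beta$. Piecewise polynomial interpolation from a grid of $Q$ points has bias $O(Q^{-\beta/d})$ and bounded local weights. With $Q\asymp(nm)^{d/(2\beta+d)}$, it estimates $P$ on $\mathcal E$ in Hilbert–Schmidt norm at the rate $n^{-1/2}+(nm)^{-\beta/(2\beta+d)}$, however rough the mean and the other eigenfunctions are.

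The customary designs cannot achieve Theorem 1.

**Proposition 5 (Customary designs).** *Let $T=[0,1]^d$ and let there be no errors. In each of the following cases, for every estimator there is a centred process with continuous paths bounded by one such that $\mathbb P(|\hat\lambda_1-\lambda_1|>r)\ge1/3$.*

1. *The design is deterministic or consists of independent uniform points, and $r=c$. If the paths must also have Hölder norm of order $\beta$ at most one, the statement holds with $r=c_{\beta,d}(nm)^{-4\beta/d}$.*
2. *All subjects share the same $m$ possibly random points, and $r=c\,m^{-1/2}$.*

### 2.4 Example: Spatial Wiener process

The Wiener process on $[0,1]^2$ has covariance $\min(t_1,t'_1)\min(t_2,t'_2)$, which is not differentiable, and it satisfies (b). Its five largest distinct eigenvalues are $16/(\pi^4k^2)$ for $k=1,3,5,7,9$, with multiplicities $1,2,2,2,3$ (Winzenborg [2011, Section 3.3]). With two noisy measurements per surface, Theorem 1 estimates these ten eigenvalues at the rate $n^{-1/2}$. Theorem 4 does the same for prescribed values of each of the five eigenprojections.

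## 3 Application to Kernel Matrices

Bhattacharjee et al. [2024, Section 6] ask whether about $\varepsilon^{-2}$ entries suffice to approximate all eigenvalues of a bounded symmetric $p\times p$ matrix to within $\varepsilon p$. They note that this is open even for positive semidefinite matrices. A principal submatrix needs about $\varepsilon^{-4}$ entries. The best earlier bound known to us in the positive semidefinite case is $\varepsilon^{-3}$ up to logarithms, obtained with adaptive queries by Swartworth and Woodruff [2025] and with nonadaptive queries by Bhattacharjee et al. [2026].

**Corollary 6.** *Let $K$ be a positive semidefinite $p\times p$ matrix with entries in $[-1,1]$, and let $\varepsilon\in(0,1/2]$. A randomized nonadaptive algorithm that reads at most $C\varepsilon^{-2}\log^5(1/\varepsilon)$ entries estimates all eigenvalues of $K$ to within $\varepsilon p$, with probability at least $0.9$.*

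The exponent $2$ is optimal for large $p$. Indeed, for $K=vv^T$ with $v\in\{0,1\}^p$ the task is to estimate a proportion, and each entry depends on at most two coordinates of $v$.

## 4 Consistency Results

### 4.1 Notation and known inequalities

We write $|\cdot|$ for the norm of a vector in any Hilbert space, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order of quadratic forms. The index $\operatorname{ind}q$ of a quadratic form is the largest dimension of a subspace on which it is positive definite. It is monotone in $q$, invariant under invertible substitutions and additive over direct sums.

We use three known inequalities. Let $\sigma_i$ be independent uniform signs.

**(I)** (Tropp [2015, Theorem 4.1.1].) For fixed $p\times p$ matrices $H_i$ and $v=\max(\|\sum H_iH_i^T\|,\|\sum H_i^TH_i\|)$,
$$\mathbb P\Big(\Big\|\sum\sigma_iH_i\Big\|\ge t\Big)\le2p\,e^{-t^2/(2v)}.$$
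By symmetrization and integration, the average $\bar H$ of $N$ independent copies of a random matrix $H$ therefore satisfies
$$\mathbb E\|\bar H-\mathbb EH\|^2\le C\log(2p)\,\mathbb E\|H\|^2/N.\tag{4.1}$$

**(II)** (Chen et al. [2012, Theorem A.1], after symmetrization and dilation.) Let $H_i$ be independent random $p\times p$ matrices, with $p,q\ge2$ and $r=\max(q,2\log 2p)$. With $v=\max(\|\sum\mathbb EH_iH_i^T\|,\|\sum\mathbb EH_i^TH_i\|)$,
$$\Big(\mathbb E\Big\|\sum(H_i-\mathbb EH_i)\Big\|^q\Big)^{1/q}\le C\sqrt{rv}+Cr\big(\mathbb E\max_i\|H_i\|^q\big)^{1/q}.$$

**(III)** (Hanson–Wright inequality, Rudelson and Vershynin [2013].) For a fixed square matrix $H$,
$$\mathbb P(|\sigma^TH\sigma-\operatorname{tr}H|>t)\le2\exp\big(-c\min(t^2/\|H\|_F^2,\ t/\|H\|)\big).$$
In particular, $\mathbb E\exp(\sigma^TH\sigma)\le1.04$ whenever $\|H\|_F+|\operatorname{tr}H|$ is below a small absolute constant.

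For a list $U$, let $Z_U$ be the linear map into $\mathcal H$ with $Z_Ue_a=x_{u_a}/\sqrt s$. Then $\Gamma_{UU'}=Z_U^*Z_{U'}$. Put
$$\Sigma_U=Z_UZ_U^*,\qquad D_U=(\Gamma_{UU}+\tau I)^{1/2}.$$
Note that $\|Z_UD_U^{-1}\|\le1$, and that $\|Z_U\|\le1$ for lists of length $s$.

### 4.2 Consistency under the anchor design

#### 4.2.1 Lemmata

The first lemma shows that one block experiment has constant relative accuracy.

**Lemma 7 (Lemma for covariance blocks).** *If $C_0$ is large enough, then for all lists $U,U'$ of length $2s$ and all fixed matrices $L,L'$ with $2s$ rows,*
$$\mathbb P\big(\|D_U^{-1}(\hat\Gamma_{UU'}-\Gamma_{UU'})D_{U'}^{-1}\|>1/2\big)\le\tau^4,\tag{4.2}$$
$$\mathbb E\|L^T\hat\Gamma_{UU'}L'\|^2\le2\|D_UL\|^2\|D_{U'}L'\|^2.\tag{4.3}$$

*Proof.* The off-diagonal entries of $\mathbb E\hat x\hat x^T$ are those of $\Gamma_{UU}$ times $\frac{2s(h-1)}{h(2s-1)}\in[0,1]$. Its diagonal entries are at most $4/h$. Hence $\mathbb E\hat x\hat x^T\preceq\Gamma_{UU}+(4/h)I$.

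Put $\xi=D_U^{-1}\hat x$ and $\zeta=h^{-1}\sum_{a\in S}\bar Y_a^2$. Since $1/(h\tau)\le3\kappa$, and by (b) and Minkowski's inequality,
$$\mathbb E\xi\xi^T\preceq12\kappa I,\qquad|\xi|^2\le12s\kappa\zeta,\qquad(\mathbb E\zeta^k)^{1/k}\le8k\quad(k\in\mathbb N).$$
The same bounds hold for the corresponding quantities $\xi',\zeta'$ of $U'$.

Take $k=\lceil2\log s\rceil\le C\ell$. Then $\mathbb P(\zeta'>8ek)\le e^{-k}\le s^{-2}$. For a unit vector $y$, splitting on this event and using the Cauchy–Schwarz inequality gives
$$\mathbb E\,\zeta'\langle\xi,y\rangle^2\le8ek\cdot12\kappa+12s\kappa\,(\mathbb E\zeta^2\zeta'^2)^{1/2}s^{-1}\le C\kappa\ell .$$
Thus $\|\mathbb E|\xi'|^2\xi\xi^T\|\le Cs\kappa^2\ell$, and likewise with $\xi$ and $\xi'$ exchanged.

Apply (II) with $q=4\ell$ to the $n_0$ copies of $\xi\xi'^T$. The $L^q$ norm of the random variable in (4.2) is at most
$$C\sqrt{s\kappa^2\ell^2/n_0}+Cs\kappa\ell^2n_0^{1/q-1}\le C/\sqrt{C_0}.$$
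Here we used $s\kappa^2\ell^2\le e^{C\ell}$, which gives $n_0^{1/q}\le C\sqrt{C_0}$. Choose $C_0$ so that the bound is at most $1/(2e)$. Markov's inequality gives (4.2). Since $\|D_U^{-1}\Gamma_{UU'}D_{U'}^{-1}\|\le1$ and $(1+1/(2e))^2\le2$, we also obtain (4.3). □

For a node $\theta=(B,\Psi)$, define its residual and its weight by
$$V_\theta=Z_B-Z_A\Psi,\qquad w(\theta)=\|D_UL_\theta\|^2=\|V_\theta^*V_\theta+\tau(I+\Psi^T\Psi)\| .$$
Because $\|\Psi\|\le3$, we always have $w(\theta)\le17$. The next lemma shows that $w$ is typically of order $\tau$.

**Lemma 8 (Lemma for the anchors).** *With probability at least $0.98$ the list $A$ is* regular, *meaning that*
$$\Sigma_A\preceq3\Sigma+\tau I\qquad\text{and}\qquad\mathbb E[w(\theta)^2\mid A]\le100\tau^2 .$$

*Proof.* Write $A=(a_l)$ and $B=(b_l)$, and put $W=(\Sigma_A+\Sigma_B+\tau I)^{-1/2}$. Let $H_l=s^{-1}Wx_{a_l}\otimes Wx_{a_l}$, and define $H'_l$ in the same way from $b_l$. These operators have norm at most $1/(s\tau)$, and their total sum is $\preceq I$. Therefore
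$$\sum_l(H_l-H'_l)^2\preceq2\sum_l(H_l^2+H_l'^2)\preceq\frac2{s\tau}I .$$
Exchanging $a_l$ and $b_l$ preserves $W$ and the joint law of the points, and it changes the sign of $H_l-H_l'$. We may thus insert independent signs and apply (I), given the points, on a space of dimension at most $2s$:
$$\mathbb P\big(\|W(\Sigma_A-\Sigma_B)W\|>1/3\big)\le4s\,e^{-s\tau/36}\le\tau^4 .$$
Outside this event,
$$\Sigma_B\preceq2\Sigma_A+\tfrac\tau2I,\qquad\Sigma_A\preceq2\Sigma_B+\tfrac\tau2I.\tag{4.4}$$
By (4.2), outside a further event of probability at most $\tau^4$,
$$\tfrac12D_U^2\preceq\tilde\Gamma+\tau I\preceq\tfrac32D_U^2.\tag{4.5}$$

Assume (4.4) and (4.5). For a positive definite block matrix $H$ and $L=\binom{-\Psi}I$, the matrix $L^THL$ is smallest in the order $\preceq$ at $\Psi=H_{AA}^{-1}H_{AB}$. For $H=D_U^2$, the minimum is the Schur complement
$$\tau I+\tau Z_B^*(\Sigma_A+\tau I)^{-1}Z_B\preceq3\tau I,$$
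where we used (4.4). By (4.5), the minimizer for $H=\tilde\Gamma+\tau I$ therefore satisfies $L^TD_U^2L\preceq9\tau I$. In particular $\|\Psi\|^2\le8$, so this minimizer is the one stored in the node, and $w(\theta)\le9\tau$.

By Markov's inequality, with probability at least $1-2\tau\ge0.98$ the list $A$ is such that (4.4) or (4.5) fails with conditional probability at most $\tau^3$. For such $A$,
$$\mathbb E[w^2\mid A]\le81\tau^2+17^2\tau^3\le100\tau^2 .$$
Averaging the second inequality of (4.4) over the event where it holds, and using $\mathbb E\Sigma_B=\Sigma$, gives $(1-\tau^3)\Sigma_A\preceq2\Sigma+\frac\tau2I$. This implies the first claim. □

In the next two lemmata we condition on a regular $A$. Let $\mathcal K$ be the Hilbert space of square integrable $\mathbb R^s$-valued functions of a node. This is the enlarged domain mentioned in the introduction. For $f\in\mathcal K$ put
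$$\mathbf Zf=\mathbb E[Z_Bf(\theta)],\qquad\mathbf Vf=\mathbb E[V_\theta f(\theta)],\qquad\boldsymbol\Psi f=\mathbb E[\Psi f(\theta)].$$
Then
$$\mathbf Z=Z_A\boldsymbol\Psi+\mathbf V,\qquad\mathbf Z\mathbf Z^*=\mathbb E\Sigma_B=\Sigma,\qquad\|\boldsymbol\Psi\|\le3,\qquad\|\mathbf V\|^2\le\mathbb Ew\le10\tau.\tag{4.6}$$
The two identities are exact, however inaccurate $\Psi$ is.

The operator $\mathbf R=\mathbf V^*\mathbf V$ has kernel $V_\theta^*V_{\theta'}=R(\theta,\theta')$ and norm at most $\lambda/6$. Define $\mathbf F:\mathbb R^{2s}\to\mathcal K$ by $\mathbf F(u,y)=\mathbf V^*Z_Au+\boldsymbol\Psi^*y$. Its value at $\theta$ is $F(\theta)\binom uy$. Hence the chain (2.1) has expectation $M_k=\mathbf F^*\mathbf R^k\mathbf F$. For $|z|\ge\lambda$, the matrix $\hat M(z)$ estimates
$$M(z)=\begin{pmatrix}\Gamma_{AA}&-I\\-I&0\end{pmatrix}+\mathbf F^*(z-\mathbf R)^{-1}\mathbf F=\begin{pmatrix}\Gamma_{AA}&-I\\-I&0\end{pmatrix}+\sum_{k\ge0}z^{-k-1}M_k .$$
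With $\Delta=\operatorname{diag}(D_A,\lambda^{-1/2}I)$, we measure the error by
$$\eta=\|D_A^{-1}(\bar\Gamma-\Gamma_{AA})D_A^{-1}\|+\sum_{k\ge0}\lambda^{-k-1}\|\Delta^{-1}(\hat M_k-M_k)\Delta^{-1}\| .$$

**Lemma 9 (Lemma for the chains).** *For regular $A$, $\mathbb E[\eta^2\mid A]\le C\ell/N$.*

*Proof.* We have $\|D_UL_0D_A^{-1}\|=1$ and $\lambda\|\Psi\|^2\le60w(\theta)$. Given the nodes, (4.3) therefore yields
$$\mathbb E\|\hat F(\theta)\Delta^{-1}\|^2\le62\,w(\theta),\qquad\mathbb E\|\hat R(\theta,\theta')\|^2\le2w(\theta)w(\theta').\tag{4.7}$$
Let $H$ be the product (2.1). Its factors are independent given the nodes, and each node enters two of them. Since the nodes are independent,
$$\mathbb E\|\Delta^{-1}H\Delta^{-1}\|^2\le62^2\,2^k(\mathbb Ew^2)^{k+1}\le62^2(\lambda/4)^{2k+2}.$$
If $2^k\le N$, then (4.1) gives
$$\big(\mathbb E\|\Delta^{-1}(\hat M_k-M_k)\Delta^{-1}\|^2\big)^{1/2}\le C(\lambda/4)^{k+1}\sqrt{\ell2^k/N}.$$
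If $2^k>N$, the same bound follows from $\hat M_k=0$ and Jensen's inequality. By (4.1) and (4.3), the first term of $\eta$ has second moment at most $C\ell/N$. Minkowski's inequality and $\sum_k4^{-k}2^{k/2}<\infty$ finish the proof. □

Let $\mathcal N(z)=\#\{j:\lambda_j>z\}$. We estimate this counting function instead of following single eigenvalues. This is why multiplicities do no harm.

**Lemma 10 (Lemma for counting eigenvalues).** *Let $A$ be regular, $0<\omega\le1/100$ and $\eta\le\omega$. Then for all real $z\ge\lambda$,*
$$\mathcal N((1+10\omega)z)\le\operatorname{ind}\hat M(z)-s\le\mathcal N((1-10\omega)z).$$

*Proof.* Let $\Omega$ be the form $|D_Au|^2+|y|^2/z$ on $\mathbb R^s\oplus\mathbb R^s$. Since $z^{-k-1}\le(\lambda/z)\lambda^{-k-1}$, the definition of $\eta$ gives
$$M(z)-\omega\Omega\preceq\hat M(z)\preceq M(z)+\omega\Omega .$$
On $\mathbb R^s\oplus\mathbb R^s\oplus\mathcal K$, consider the forms
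$$q_\pm(u,y,f)=|Z_Au+\mathbf Vf|^2-z|f|^2+2\langle y,\boldsymbol\Psi f-u\rangle\pm\omega\Omega(u,y).$$
The terms containing $f$ are $2\langle\mathbf F(u,y),f\rangle-\langle f,(z-\mathbf R)f\rangle$, and $z-\mathbf R$ is positive definite. Completing the square in $f$ shows that $\operatorname{ind}q_\pm=\operatorname{ind}(M(z)\pm\omega\Omega)$. Hence
$$\operatorname{ind}q_-\le\operatorname{ind}\hat M(z)\le\operatorname{ind}q_+ .$$

Substitute $r=u-\boldsymbol\Psi f$ and $y'=y\mp zr/\omega$, and abbreviate $g=Z_Au+\mathbf Vf=\mathbf Zf+Z_Ar$. Then
$$q_\pm=|g|^2-z|f|^2\pm\frac\omega z|y'|^2\mp\frac z\omega|r|^2\pm\omega|D_Au|^2 .$$
By (4.6),
$$|D_Au|^2=|g-\mathbf Vf|^2+\tau|r+\boldsymbol\Psi f|^2\le2|g|^2+38\tau|f|^2+2\tau|r|^2\le2|g|^2+z|f|^2+z|r|^2.\tag{4.8}$$

*Upper bound.* Put $z_1=z(1-\omega)/(1+2\omega)\ge(1-3\omega)z$. By (4.8),
$$q_+\le\frac\omega z|y'|^2+(1+2\omega)\Big[|\mathbf Zf+Z_Ar|^2-z_1\big(|f|^2+|r|^2/\omega\big)\Big].$$
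The first term has index $s$. The index of the bracket is the number of squared singular values of $[\mathbf Z,\sqrt\omega Z_A]$ above $z_1$. These are the eigenvalues of $\Sigma+\omega\Sigma_A$ above $z_1$. By regularity, the $j$th eigenvalue of this operator is at most $(1+3\omega)\lambda_j+\omega\tau$. It can exceed $z_1$ only if $\lambda_j>(1-10\omega)z$.

*Lower bound.* Put $z_2=z(1+\omega)/(1-2\omega)$ and $a=2\omega/z_2$. On the subspace $y'=0$, (4.8) gives
$$\frac{q_-}{1-2\omega}\ge|\mathbf Zf+Z_Ar|^2+\frac{|r|^2}a-z_2|f|^2 .$$
The right side is positive definite in $r$. Completing the square in $r$ shows that its index is $s$ plus the index of
$$\langle\mathbf Zf,(I+a\Sigma_A)^{-1}\mathbf Zf\rangle-z_2|f|^2 .$$
By regularity, $(I+a\Sigma_A)^{-1}\succeq((1+a\tau)I+3a\mathbf Z\mathbf Z^*)^{-1}$. The last form is therefore at least $\langle f,(\varphi(\mathbf Z^*\mathbf Z)-z_2)f\rangle$, where $\varphi(x)=x/(1+a\tau+3ax)$.

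Now $\varphi(x)>z_2$ exactly when $x>(z_2+2\omega\tau)/(1-6\omega)$. Since $\omega\le1/100$ and $\tau\le z/60$, this threshold is at most $(1+10\omega)z$. The nonzero eigenvalues of $\mathbf Z^*\mathbf Z$ are those of $G$, so $\operatorname{ind}q_-\ge s+\mathcal N((1+10\omega)z)$. □

#### 4.2.2 Eigenvalues

*Proof of Theorem 1.* Take $\omega=\delta/50$ and $N=\lceil C\ell/\delta^2\rceil$. By Lemmas 8 and 9, with probability at least $0.9$ the list $A$ is regular and $\eta\le\omega$.

On this event we apply Lemma 10. Every $z\ge\lambda$ with $\operatorname{ind}\hat M(z)\ge s+j$ satisfies $(1-10\omega)z<\lambda_j$. Conversely, every $z\ge\lambda$ with $(1+10\omega)z<\lambda_j$ has $\operatorname{ind}\hat M(z)\ge s+j$. Hence the estimator (2.2) satisfies
$$\frac{\max(\lambda_j,\lambda)}{1+10\omega}\le\hat\lambda_j\le\frac{\max(\lambda_j,\lambda)}{1-10\omega}\quad\text{for all }j,$$
which is the required accuracy. The number of subjects is at most $22Nn_0\le C\ell^4\kappa^2/(\tau\delta^2)$.

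Repeat the whole procedure independently $O(\log(1/\alpha))$ times and take the median for each $j$. By Hoeffding's inequality, with probability at least $1-\alpha$ more than half of the repetitions are accurate for all $j$. In that case the medians are accurate too. □

*Proof of Theorem 3.* Let $i_*$ be the smallest integer with $2^{-i_*}\le\varepsilon/4$. For $i=1,\dots,i_*$, apply Theorem 1 to separate subjects with
$$\lambda=2^{-i},\qquad\delta=\delta_i=2^i\varepsilon/32\le1/4,\qquad\alpha=2^{-i}/10 .$$
With probability at least $0.9$, all the resulting estimators $\hat\lambda^{(i)}_j$ are accurate. Let $\hat\lambda_j=\hat\lambda_j^{(i)}$ for the smallest $i$ with $\hat\lambda^{(i)}_j>2^{1-i}$, and let $\hat\lambda_j=0$ if there is no such $i$.

If $i$ is selected, then $\lambda_j>2^{-i}$. Moreover $\lambda_j\le6\cdot2^{-i}$, because either $i=1$ or $i-1$ was not selected. The error is thus at most $6\cdot2^{-i}\delta_i\le\varepsilon$. If no $i$ is selected, then $\lambda_j\le\frac43\,2^{1-i_*}\le\varepsilon$.

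Level $i$ uses at most $Ci^5\varepsilon^{-2}2^{-i}(1+2^i/m)^2$ subjects, and summing over $i$ proves part 1. With $m=2^i$ at level $i$, that level uses at most $Ci^5\varepsilon^{-2}$ measurements, which proves part 3. Part 2 follows from Theorem 2, applied with $(\lambda,\delta)=(c_0,\varepsilon/c_0)$ and with $(\lambda,\delta)=(\varepsilon/c_0,c_0)$. □

*Proof of Corollary 6.* Take $T=\{1,\dots,p\}$ with the uniform distribution, $X\sim N(0,K)$ and no errors. The $\lambda_j$ are then the eigenvalues of $K/p$. A block experiment involves at most $4s$ points, so it can be simulated after reading $16s^2$ entries of $K$.

At level $i$ of the preceding proof, $s\le Ci2^i$ and there are at most $Ci^2/\delta_i^2$ block experiments. This level therefore reads at most $Ci^4\varepsilon^{-2}$ entries. Summing over $i\le i_*$ proves the claim. □

#### 4.2.3 Principal components

*Proof of Theorem 4.* Use the design of Section 2.2 with $\lambda=\gamma/4$ and $N=\lfloor n/(22n_0+4)\rfloor$. This leaves two further subjects for each of the at most $2N$ chains. Note that $s,n_0\le C_\gamma$. Bessel's inequality gives $\sum_j\lambda_j\rho_j(t)^2\le1$, so $|P(t,t')|\le1/\gamma$. If $N=0$, the estimator $0$ therefore suffices. Otherwise let $\mathcal E$ be the event that $A$ is regular, and condition on such an $A$.

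*Step 1: A formula for the projection.* Define an isometry $\iota:L^2(\nu)\to\mathcal K$ by $(\iota f)(\theta)=s^{-1/2}(f(b_l))_{l\le s}$. Then $\mathbf Z^*=\iota\Phi^*$. By (4.6),
$$\mathbf G:=\mathbf Z^*\mathbf Z=\iota G\iota^*=\mathbf R+\mathbf F\,\Xi\,\mathbf F^*,\qquad\Xi=\begin{pmatrix}0&I\\I&\Gamma_{AA}\end{pmatrix}.$$
Also $M(z)=-\Xi^{-1}+\mathbf F^*(z-\mathbf R)^{-1}\mathbf F$. Put $v_f(z)=\mathbf F^*(z-\mathbf R)^{-1}\iota f$, and extend inner products bilinearly to complex vectors. For $|z|\ge\lambda$ outside the spectrum of $G$, the Woodbury identity gives
$$M(z)^{-1}=-\Xi-\Xi\,\mathbf F^*(z-\mathbf G)^{-1}\mathbf F\,\Xi,\tag{4.9}$$
$$\langle f,(z-G)^{-1}g\rangle=\langle\iota f,(z-\mathbf R)^{-1}\iota g\rangle-v_f(z)^TM(z)^{-1}v_g(z).\tag{4.10}$$

Let $\mathcal C$ be the circle with diameter $[\hat\lambda_{j_2}-\gamma/2,\ \hat\lambda_{j_1}+\gamma/2]$. If $\eta\le c_\gamma$, Lemma 10 gives $|\hat\lambda_j-\lambda_j|\le\gamma/4$ for $j\in J$. Then $\mathcal C$ lies in $\{\operatorname{Re}z\ge\lambda\}$, has distance at least $\gamma/4$ from the spectrum, and encloses exactly the $\lambda_j$ with $j\in J$.

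The first term on the right of (4.10) is analytic inside $\mathcal C$. With $G_t=G(t,\cdot)$, the residue theorem yields
$$\langle f,Pg\rangle=-\frac1{2\pi i}\oint_{\mathcal C}v_f^TM^{-1}v_g\,dz,\qquad P(t,t')=-\frac1{2\pi i}\oint_{\mathcal C}z^{-2}\,v_{G_t}^TM^{-1}v_{G_{t'}}\,dz.\tag{4.11}$$

*Step 2: Estimation of $v_f$.* We have $v_f(z)=\sum_kz^{-k-1}v_{f,k}$ with $v_{f,k}=\mathbf F^*\mathbf R^k\iota f$. In each chain (2.1), replace the last factor by a vector $\hat f$ with the following properties: given the nodes, it is independent of the other factors and has mean $(\iota f)(\theta_k)$. Averaging over the chains of length $k$ gives $\hat v_{f,k}$, with $\hat v_{f,k}=0$ if there are none.

For a known $f$ in the unit ball, take $\hat f=(\iota f)(\theta_k)$, so that $\mathbb E|\hat f|^2\le1$.

For $f=G_t$, use the two further subjects of the chain. Measure both at a uniformly chosen point $b_l$ of the last node and at a uniform subset of $h'=\min(m-1,Q)$ of the prescribed points. With $\bar Y$ denoting their difference divided by $\sqrt2$, put
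$$\hat f=\frac Q{h'}\,1\{t\text{ is chosen}\}\,\sqrt s\,\bar Y(t)\bar Y(b_l)\,e_l .$$
This vector has the required mean, and $\mathbb E|\hat f|^2\le CsQ/h'\le C_\gamma(1+Q/m)$.

By (4.7) and $w(\theta_k)\le17$, a modified chain has second moment at most $C_\gamma(\lambda/4)^{2k}\mathbb E|\hat f|^2$. As in Lemma 9,
$$\eta_f:=\sum_k\lambda^{-k-1}|\hat v_{f,k}-v_{f,k}|\quad\text{satisfies}\quad\mathbb E\eta_f^2\le C_\gamma\,\mathbb E|\hat f|^2/N.\tag{4.12}$$

*Step 3: Conclusion.* Define the estimators by inserting $\hat M$ and $\hat v_f(z)=\sum_kz^{-k-1}\hat v_{f,k}$ in (4.11). Truncate them to $[-1,1]$ and $[-1/\gamma,1/\gamma]$ respectively, and set them to zero if the integrals are undefined.

If $\eta\le c_\gamma$, then on $\mathcal C$ we have $\|M^{-1}\|\le C_\gamma$ by (4.9). We also have $\|\hat M-M\|\le C_\gamma\eta$, $|v_f|\le C_\gamma$ and $|\hat v_f-v_f|\le\eta_f$. After decreasing $c_\gamma$, it follows that $\|\hat M^{-1}-M^{-1}\|\le C_\gamma\eta$. The error of either estimator, with $f=G_t$ and $g=G_{t'}$ for the second, is thus at most
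$$C_\gamma\min(1,\ \eta+\eta_f+\eta_g+\eta_f\eta_g)\le 2C_\gamma(\eta+\eta_f+\eta_g).$$
Because of the truncation, a bound of the last form also holds when $\eta>c_\gamma$. Lemma 9, (4.12) and $N\ge c_\gamma n$ complete the proof. □

### 4.3 Lower bounds

We use the second moment method for a random spike, as in Cai et al. [2015]. A spike alone would not give the right order, because a design can concentrate its measurements on a few pairs of points. We hide the spike on those pairs behind a random background.

*Proof of Theorem 2.* We may assume $c_0\le1/100$.

*Step 1: The hypotheses.* Let $p=\lfloor1/(4\lambda)\rfloor$. Choose continuous functions $\psi_1,\dots,\psi_p$ with disjoint supports, $|\psi_a|\le1$ and $\int\psi_a^2=2\lambda$. Let $X=\sum_ag_a\psi_a$ with $g\sim N(0,K)$, where $K$ has unit diagonal. Then (b) holds, and the nonzero eigenvalues of $G$ are those of $2\lambda K$.

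Put $\vartheta=10\delta\le1/10$. Let $W$ be a symmetric matrix with zero diagonal and independent $N(0,\vartheta^2/(C_1p))$ entries above the diagonal. The standard bound $\mathbb E\|W\|\le C\vartheta/\sqrt{C_1}$ allows us to fix $C_1$ so that $\|W\|\le\vartheta/20$ with probability at least $0.99$.

For an independent uniform $v\in\{\pm1\}^p$, put $\Theta_v=(\vartheta/p)(vv^T-I)$, so that $\|\Theta_v\|_F\le\vartheta$. The hypotheses are
$$K=I+W\qquad\text{and}\qquad K=I+W+\Theta_v .$$
If $\|W\|\le\vartheta/20$, both matrices are positive definite and give $\lambda_1\in[2\lambda,3\lambda]$. Moreover $\|K\|\le1+\delta/2$ in the first case and $\|K\|\ge1+9\delta/2$ in the second. Since $(1+\delta)(1+\delta/2)<(1-\delta)(1+9\delta/2)$, an estimate of $\lambda_1$ with relative error $\delta$ separates the two cases.

*Step 2: A more informative experiment.* Condition on the design. The data of subject $i$ are a function of $(g_a)_{a\in S_i}$ for a set $S_i$ of size at most $\bar m=\min(m,p)$. The assumption on $n$ gives
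$$\varrho:=n\vartheta^2\bar m^2/p^3\le Cc_0 .$$
Call an ordered pair $a\ne b$ *heavy* if it lies in more than $C_2n\bar m^2/p^2$ of the sets $S_i$, and *light* otherwise. There are at most $p^2/C_2$ heavy pairs. Split $\Theta_v=\Theta_v^{\rm h}+\Theta_v^{\rm l}$ accordingly.

Consider the experiment in which one observes a matrix $\tilde W$ and vectors $\xi_i\in\mathbb R^{S_i}$, independent given $v$, as follows.

- Under the first hypothesis, $\tilde W=W$ and $\xi_i\sim N(0,\frac12I)$.
- Under the second, $\tilde W=W+\Theta^{\rm h}_v$ and $\xi_i\sim N\big(0,\frac12I+(\Theta_v^{\rm l})_{S_iS_i}\big)$.

If $\|W\|\le\vartheta/20$, then $\frac12I+\tilde W$ is positive definite. Adding independent $N\big(0,(\frac12I+\tilde W)_{S_iS_i}\big)$ vectors to the $\xi_i$ then reproduces the law of the original coordinates given $(W,v)$, under both hypotheses.

An estimator that fails with probability below $1/3$ for every admissible process thus yields a test in the new experiment. Averaged over the design, its two error probabilities sum to at most $2(1/3+0.01)<0.9$. It remains to show that, for every fixed design, the two laws in the new experiment have total variation distance at most $0.1$.

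*Step 3: The second moment.* Let $\Lambda_v$ be the likelihood ratio for given $v$. Let $v'$ be an independent copy of $v$ and put $\sigma_a=v_av'_a$. These are independent uniform signs. Gaussian integration under the first hypothesis gives
$$\mathbb E_0\Lambda_v\Lambda_{v'}=\exp\Big(\frac{C_1}{2p}\sum_{(a,b)\text{ heavy}}\sigma_a\sigma_b\Big)\prod_i\det(I-B_i)^{-1/2},\qquad B_i=4(\Theta^{\rm l}_v)_{S_iS_i}(\Theta^{\rm l}_{v'})_{S_iS_i}.$$
Since $\|B_i\|_F\le4\vartheta^2\le1/2$, the logarithmic series gives $-\frac12\log\det(I-B_i)\le\frac12\operatorname{tr}B_i+\|B_i\|_F^2$.

Let $E_i$ be the $p\times p$ indicator matrix of the light pairs in $S_i$, and let $\circ$ be the entrywise product. Then
$$\operatorname{tr}B_i=\frac{4\vartheta^2}{p^2}\sigma^TE_i\sigma,\qquad\|B_i\|_F^2=\frac{16\vartheta^4}{p^4}\|E_i\operatorname{diag}(\sigma)E_i\|_F^2=\frac{16\vartheta^4}{p^4}\sigma^T(E_i^2\circ E_i^2)\sigma .$$
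Therefore $\mathbb E_0\Lambda_v\Lambda_{v'}\le\exp(\sigma^T(H_1+H_2+H_3)\sigma)$ with the following matrices.

- $H_1$ comes from the heavy pairs. It has zero diagonal and $\|H_1\|_F\le C_1/(2\sqrt{C_2})$.
- $H_2=2\vartheta^2p^{-2}\sum_iE_i$ has zero diagonal. By the definition of light pairs, $\|H_2\|_F\le2C_2\varrho$.
- $H_3=16\vartheta^4p^{-4}\sum_iE_i^2\circ E_i^2$ is positive semidefinite. Hence $\|H_3\|_F\le\operatorname{tr}H_3\le16n\vartheta^4\bar m^3/p^4\le\varrho$.

Choose first $C_2$ large and then $c_0$ small. By (III), $\mathbb E_{v,v'}\mathbb E_0\Lambda_v\Lambda_{v'}\le1.04$. The $\chi^2$-divergence is thus at most $0.04$, and the total variation distance is at most $0.1$. □

*Proof of Proposition 5.* Divide $T$ into $p=k^d$ equal cubes. Fix a smooth function $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi^2=1/2$. Let $\psi_a$ be its copy on cube $a$. We use processes $X=b\sum_ag_a\psi_a$ with $|g_a|\le1$. Here $b=1$, or $b=c_{\beta,d}k^{-\beta}$ under the Hölder constraint. Let $\zeta$ be a uniform sign, drawn anew for each subject.

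For part 1, take the smallest $k$ with $p\ge10(nm)^2$. For a deterministic design, compare $X=0$ with the process that has $g_a=\zeta$ on the unvisited cubes and $g_a=0$ elsewhere. The data are identical.

For independent uniform points, compare independent signs $g_a$ with $g_a=\zeta v_a$, where $v$ is a uniform sign vector drawn once. With probability at least $0.95$ no two points share a cube. The data then have the same law under both hypotheses, after averaging over $v$.

In both comparisons the values of $\lambda_1$ differ by at least $0.45b^2$. This proves part 1 with $r=b^2/5$.

For part 2, take $b=1$ and $g_a=\zeta v_a$. The $v_a$ are independent Bernoulli variables, drawn once, with mean $q=1/2$ or $q=1/2+1/(20\sqrt m)$. The data involve at most $m$ of the $v_a$, so by Pinsker's inequality the two laws have total variation distance at most $0.1$. As $p\to\infty$, $\lambda_1\to q/2$ in probability, and the claim follows. □

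## 5 Summary and Discussion

When the measurement points can be chosen, the number of subjects needed for the covariance eigenvalues of a sub-Gaussian field can be bounded in terms of their size, the accuracy and $m$ alone. Dimension, roughness and multiplicity do not enter the bound. The reason is that the covariance function is never reconstructed. A few anchors carry its large part, and the effect of the remainder is a rapidly converging series of integrals, each of which can be estimated without bias.

The results have several limits. Eigenvalues are measured relative to the pointwise scale in (b), and they may themselves be small in high dimension: the Wiener process on $[0,1]^d$ has $\lambda_1=(4/\pi^2)^d$. The design requires that the same point can be measured on different subjects, as on a chip or a registered image. The constants are large, and we make no claim about small samples. Recovering an eigenfunction on the whole domain still needs an assumption that permits interpolation.

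Two questions remain open. One is the exact power of the logarithm between Theorems 1 and 2. The other is whether designs that react to earlier measurements can improve the term $(nm^2)^{-1/3}$, since our lower bound covers only designs chosen in advance.

## Bibliography

F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 86, 2024. arXiv:2109.07647.

R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Foundations of Computational Mathematics*, 23, 2023.

N. Bourarach, F. Picard, V. Rivoirard, and A. Roche. Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417, 2026.

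T. T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 2015.

X. Chang and Q. Hu. Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697, 2026.

L.-H. Chen and C.-R. Jiang. Multi-dimensional functional principal component analysis. *Statistics and Computing*, 27, 2017.

R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1, 2012.

C. Chun, S. Chung, and D. D. Lee. Estimating the spectral moments of the kernel integral operator from finite sample matrices. arXiv:2410.17998, 2024.

G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

P. Hall, H.-G. Müller, and J.-L. Wang. Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34, 2006.

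E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra and its Applications*, 1, 1968.

H. Holzmann and K. Wilk. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931, 2026.

H. Ji and H.-G. Müller. Optimal designs for longitudinal and functional data. *Journal of the Royal Statistical Society Series B*, 79, 2017.

A. Khetan and S. Oh. Spectrum estimation from a few entries. *Journal of Machine Learning Research*, 20, 2019.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

W. Kong and G. Valiant. Spectrum estimation from samples. *The Annals of Statistics*, 45, 2017.

K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20, 2014.

C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

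C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. *SODA*, 2025. arXiv:2411.03227.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

I. Winzenborg. *Spatial Functional Principal Component Analysis and its Application in Diagnostics*. Dissertation, Universität Ulm, 2011.

S. Yan and F. Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026.

F. Yao, H.-G. Müller, and J.-L. Wang. Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 2005.

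H. Zhou, D. Wei, and F. Yao. Theory of functional principal component analysis for discretely observed data. *The Annals of Statistics*, 53, 2025.
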